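# The Cost of a Late Target in Inference Attacks Against LDP-Protected Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A dishonest server in Federated Learning can test whether a record belongs to a client's batch, even when the batch is protected by local differential privacy. The attacks of Nguyen et al. (2025) build the target record into the model and read one bit of the update. We ask how large the update must be if the target is named only afterwards.

We answer this question for $n$ uniform records in $\{\pm1\}^d$, protected by randomized response with budget $\varepsilon$ per coordinate. Advantage $\alpha$ costs exactly
$$(\alpha+o(1))\,\frac{n\log_2 n}{\sinh^2(\varepsilon/2)}\ \text{ bits},$$
provided that $\varepsilon$ is bounded, $\varepsilon^2d\gg\log n$ and $\log d\ll\log n/(\log\log n)^2$. One fully connected layer with max pooling attains the bound, and no architecture or compression scheme beats it. A restriction on the dimension is necessary: for fixed $\varepsilon$, the cost is $o(n\log n)$ when $d\ge n^{C/\log\log n}$, and $O(n)$ when $d$ is polynomial in $n$. The main tool is a new bound on the metric entropy of smooth Gibbs distributions on the hypercube.

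## 1. Introduction

In Federated Learning (FL), clients keep their records and send model updates to a server. These updates can still reveal which records were used. In an *active membership inference* (AMI) attack, the server chooses the model for this purpose (Nasr et al., 2019). A common defense is to randomize each record under local differential privacy (LDP) before training.

Nguyen, Vu, Nguyen and Thai (2025) analyze this defense through a security game. They bound the success rates of two attacks of Vu et al. (2024), based on fully connected (FC) and attention layers. Both attacks compute the weights from the target record, and both guess by checking whether a gradient vanishes.

A server may not know its target during training. It may store the update and become interested in a person much later. It may also want one round to serve for every possible target. We model this by delivering the target after the update. With unlimited communication the change makes no difference, since the update could contain the whole protected batch. The question is how many bits are needed.

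Without noise, a Bloom filter solves the problem with $O(1)$ bits per record. With noise, the server has to recognize a record that it never saw exactly. To our knowledge, the best available lower bound comes from strong data processing, and for fixed $\varepsilon$ it is still only $\Omega(1)$ bits per record. Our contributions are as follows:

- We construct an FC-based adversary whose weights do not depend on the target (Theorem 1), and prove a matching bound for all adversaries (Theorem 2). This determines the whole tradeoff between update size and advantage, including the leading constant.
- We show that the factor $\log n$ disappears in high dimension (Theorem 3). The permitted range of $\log d$ in Theorem 2 is therefore optimal up to a factor of order $\log\log n$.
- We prove that a Gibbs distribution with a smoothed potential of gradient energy at most $F$ can be described, in total variation, by $e^{(1+o(1))F}$ bits (Theorem 4).

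## 2. Background and Related Works

**Randomized response.** We study the bitwise mechanism of Warner (1965), which is also the permanent randomization step of RAPPOR (Erlingsson et al., 2014).

**Definition 1.** The mechanism $\mathcal M^\varepsilon$ flips each coordinate of $X\in\{\pm1\}^d$ independently with probability $1/(1+e^\varepsilon)$. It is $\varepsilon$-LDP per coordinate and $\varepsilon d$-LDP per record. We write
$$\rho=\tanh(\varepsilon/2),\qquad \kappa(\tau)=\frac{\tau^2}{1-\tau^2}.$$
Thus $\rho$ is the correlation between an input bit and its output, and $\kappa(\rho)=\sinh^2(\varepsilon/2)$.

**Membership filters.** Exact-match queries with constant error need $\Theta(n)$ bits (Bloom, 1970; Carter et al., 1978). Guo and Li (2026) determine the constants for general error measures. Kirsch and Mitzenmacher (2006) introduced filters for approximate matches. The lower bounds of Goswami et al. (2017) and Biton et al. (2026) concern such filters with no false negatives. In our game the data are random and both kinds of error are allowed.

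**Identification and memorization.** Deciding *which* record produced a noisy query has well-understood storage costs (Westover and O'Sullivan, 2008; Tuncel, 2009). The closest lower bound to ours is due to Brown et al. (2021). They show that identification needs $\Omega(nd)$ bits when $\rho\approx\sqrt{2\log n/d}$, and their proof uses the choice among $n$ answers. For a binary answer, the strong data processing method (Hadar et al., 2019; Feldman et al., 2025) gives $\Omega(n/\rho^2)$ bits in our game. Theorem 2 gains a factor $\log n$ over this. By Theorem 3, no dimension-free argument can do so.

**Structure of Gibbs distributions.** Eldan (2018) and Austin (2019) approximate Gibbs distributions with few distinct gradients by mixtures of products, in transportation distance. Theorem 4 instead assumes a bound on the size of the gradients and gives a finite cover in total variation. Its step-by-step approximation of conditional laws is related to the use of noise stability for score estimation by Gatmiry et al. (2024).

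## 3. AMI Attacks with a Late Target

### 3.1. Threat model

The game has four steps.

1. The client draws $X_1,\dots,X_n$ independently and uniformly from $\{\pm1\}^d$. It forms $D'=(Y_1,\dots,Y_n)$, where $Y_i=\mathcal M^\varepsilon(X_i)$.
2. The server specifies a model, a loss and an encoding of the gradient. It receives the resulting update $U$, which has at most $B$ bits.
3. A fair bit $b$ is drawn. If $b=1$, the target is $T=X_J$ for a uniform index $J$. If $b=0$, it is a fresh uniform point.
4. The server sees $T$ and outputs $b'$.

The advantage is
$$\mathbf{Adv}=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0].$$
Our upper bound on the advantage allows $U$ to be any finite-valued randomized function of $D'$ and the server's coins. Nguyen et al. (2025) require distinct records and a non-member outside the batch. For uniform data this changes the advantage by $O(n^22^{-d})$, which vanishes when $d\gg\log n$.

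Logarithms are natural unless a base is shown. Limits are taken as $n\to\infty$, and $d$ and $\varepsilon$ may depend on $n$. Throughout, $0<\varepsilon\le\varepsilon_0$ for an arbitrary constant $\varepsilon_0$.

### 3.2. FC-based adversary

Fix $\alpha\in(0,1]$ and a small $\gamma>0$. The adversary $\mathcal A_{\mathsf{FC}}$ uses an FC layer with
$$N=\left\lceil n^{(1+\gamma)^5/\rho^2}\right\rceil$$
independent uniform rows $c_1,\dots,c_N\in\{\pm1\}^d$ and zero biases, followed by max pooling. The loss is the sum of the pooled outputs. Each bias is declared trainable independently with probability $\alpha$.

A record $Y_i$ contributes only to the bias gradient of its *winner*, the first row maximizing $\langle c_j,Y_i\rangle$. The update is the set of trainable biases with non-zero gradient. It is replaced by the empty set if its size exceeds $(1+\gamma)\alpha n$.

The server guesses $1$ if some reported row satisfies
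$$\langle c_j,T\rangle\ge(1+\gamma)\sqrt{2d\log n}.$$
This is the random quantization used in identification systems, except that the codewords are stored without their order.

### 3.3. Parity-based adversary

Set $j=\lceil2\log n/\log d\rceil$ and $m=\lceil400n\rho^{-2j}\rceil$. The adversary $\mathcal A_{\mathsf{Par}}$ fixes $j$ disjoint groups of $\lfloor d/j\rfloor$ coordinates. It samples $m$ distinct sets $S$ uniformly among those with one coordinate from each group. Its model is a linear head on the frozen features $\chi_S(y)=\prod_{l\in S}y_l$.

The update consists of the gradient signs $U_S=\operatorname{sign}\sum_i\chi_S(Y_i)$, with ties broken by independent fair coins. The server guesses $1$ if
$$\sum_SU_S\chi_S(T)\ge \frac{m\rho^j}{4\sqrt n}.$$
This applies the inner-product tracing attack (Dwork et al., 2015) to parity features.

## 4. Privacy Leakage Analysis

### 4.1. The exact tradeoff

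**Theorem 1.** *Suppose $\varepsilon^2d/\log n\to\infty$. For each fixed $\alpha\in(0,1]$, with $\gamma\to0$ sufficiently slowly, $\mathcal A_{\mathsf{FC}}$ has advantage at least $\alpha-o(1)$ and uses at most $(\alpha+o(1))\,n\log_2n/\sinh^2(\varepsilon/2)$ bits.* (Proof in Appx. B.1)

**Theorem 2.** *Suppose $\log d=o\big(\log n/(\log\log n)^2\big)$. Uniformly over all adversaries,*
$$\mathbf{Adv}\le\sinh^2(\varepsilon/2)\,\frac{I(U;D')}{n\log n}+o(1),$$
*where the mutual information is conditional on the server's coins.* (Proof in Appx. D)

Since $I(U;D')\le B\log2$, the two theorems determine the value of the game.

**Corollary 1.** *Under the hypotheses of both theorems, the best advantage from $B$ bits is*
$$\min\left\{1,\ \frac{B\sinh^2(\varepsilon/2)}{n\log_2n}\right\}+o(1).$$

**Remark 1. The value of knowing the target.** If $T$ is known in advance, the FC attack of Vu et al. (2024) with radius $d(1-\rho/2)$ tests whether some $\langle Y_i,T\rangle$ exceeds $\rho d/2$. By Hoeffding's inequality, its advantage is at least $1-(n+1)e^{-\rho^2d/8}$. In the setting of Corollary 1, one bit therefore suffices for an early target. For a late target, $o(n\log n/\varepsilon^2)$ bits give vanishing advantage.

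**Remark 2. Noise combined with compression.** Fix $\varepsilon$ in the same setting. Randomized response alone permits advantage $1-o(1)$. A large constant number of bits per record, without noise, permits advantage $0.99$. The two restrictions together force the advantage to zero.

### 4.2. The role of the dimension

**Theorem 3.** *Fix $\varepsilon$ and suppose $d\ge(\log n)^4$. For large $n$, $\mathcal A_{\mathsf{Par}}$ has advantage at least $0.9$ and uses*
$$\left\lceil400\,n\,\rho^{-2\lceil2\log n/\log d\rceil}\right\rceil$$
*bits. This is $o(n\log n)$ if $d\ge n^{C/\log\log n}$ with a constant $C>4\log(1/\rho)$, and $O(n)$ if $d\ge n^c$ with a constant $c>0$.* (Proof in Appx. B.2)

So in high dimension a server can detect membership with fewer bits than it would need to identify the record. Theorem 2 has to exclude every such shortcut in lower dimension.

### 4.3. Short descriptions of smooth Gibbs distributions

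Let $P_\tau$ be the noise operator that keeps each coordinate with probability $\tau$ and otherwise resamples it uniformly. Write $y^l$ for $y$ with coordinate $l$ flipped, and put
$$\partial_l\psi(y)=\psi(y^l)-\psi(y),\qquad \phi(r)=\tfrac14(re^r-e^r+1)=\tfrac14\int_0^rxe^x\,dx.$$

**Definition 2.** $\Psi(a,F)$ is the set of functions $\psi:\{\pm1\}^d\to\mathbb R$ such that, at every point, $|\partial_l\psi|\le a$ for all $l$ and $\sum_l\phi(\partial_l\psi)\le F$. We call this sum the gradient energy.

**Theorem 4.** *Fix $a>0$. Let $F\to\infty$, with $d\ge F^2$, $s\to0$ and $\log d\,\log F=o(sF)$. There is a family $\mathcal P$ of distributions on $\{\pm1\}^d$ with*
$$\log|\mathcal P|\le e^{(1+o(1))F}$$
*such that, uniformly over $\psi\in\Psi(a,F)$, the distribution proportional to $\exp(P_{1-s}\psi)$ is within total variation $o(1)$ of a member of $\mathcal P$.* (Proof in Appx. C)

Theorem 2 follows from this in three steps.

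1. If the posterior density of a protected record is at most $e^K$, then after noise its logarithm has gradient energy at most about $\kappa(\rho)K$ wherever the density exceeds one.
2. If $\kappa(\rho)K\le(1-\gamma)\log n$ and the attack still works, Theorem 4 yields a set that contains too much of the batch and has a description of $n^{1-\Omega(\gamma)}$ bits.
3. A random batch has no such set, by a union bound.

Hence each exposed record costs $\log n/\kappa(\rho)$ nats.

## 5. Conclusion

For uniform data under randomized response, we determined the update size needed to infer the membership of a target named after training. The results are asymptotic and concern one round. For fixed $\varepsilon$, we do not locate the transition between $\log d\asymp\log n/(\log\log n)^2$ and $\log d\asymp\log n/\log\log n$. Non-uniform data also remain open.

## Impact Statement

The results quantify how limiting the size of stored updates can protect against later inquiries. They give no protection against a server that already knows its target, and they do not replace a differential privacy guarantee.

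## A. Appendix

Appendix B analyzes the two adversaries. Appendix C proves Theorem 4, and Appendix D deduces Theorem 2.

We write $\mu$ for the uniform measure on a cube and $\mu(f)$ for the mean of $f$. Densities and norms are relative to $\mu$ unless stated otherwise. We use the following published facts.

**Hypercontractivity** (O'Donnell, 2014). For $\tau\in[0,1]$, $\|P_\tau f\|_2\le\|f\|_{1+\tau^2}$.

**Soft covering** (Cuff, 2013, Section VII). Let $(W,V)$ be finite-valued and put $\iota=\log\big(\Pr(V\mid W)/\Pr(V)\big)$. If $W_1,\dots,W_m$ are independent copies of $W$, then for every $t$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1m\sum_j\mathrm{Law}(V\mid W=W_j),\ \mathrm{Law}(V)\Big)\le\Pr[\iota>t]+\tfrac12\sqrt{e^t/m}.$$

**Jensen–Shannon divergence.** $\mathrm{JS}(P,Q)$ is the mutual information between a fair label and a sample drawn from $P$ or $Q$ according to that label. It is jointly convex and satisfies $\mathrm{TV}^2/2\le\mathrm{JS}\le\mathrm{TV}$. Its square root is a metric (Endres and Schindelin, 2003). Consequently,
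$$\mathrm{JS}(P,Q)\le\mathrm{JS}(P',Q)+3\sqrt{\mathrm{TV}(P,P')}.\tag{1}$$

**Nets.** A Euclidean ball of radius $a$ in dimension $k$ has an $\eta$-net with at most $(1+2a/\eta)^k$ points.

## B. Analysis of the Adversaries

By symmetry of the mechanism, $X_J=Y_J\xi$ coordinatewise. Here $\xi$ is independent of $(D',J)$ and has independent $\pm1$ coordinates of mean $\rho$.

### B.1. Proof of Theorem 1

Fix $\gamma$ and put $t=\sqrt{2d\log n}$.

**Members.** A sum of $d$ fair signs exceeds $x\sqrt d$ with probability $e^{-(1+o(1))x^2/2}$ when $1\ll x\ll\sqrt d$. Since $\log n=o(\rho^2d)$, each row satisfies $\langle c_j,Y_J\rangle\ge(1+\gamma)^2t/\rho$ with probability
$$n^{-(1+o(1))(1+\gamma)^4/\rho^2}.$$
This probability times $N$ tends to infinity. So the winner $c$ of $Y_J$ satisfies the inequality with probability $1-o(1)$.

Given $c$ and $Y_J$, the variable $\langle c,X_J\rangle$ has mean $\rho\langle c,Y_J\rangle$ and variance at most $d$. By Chebyshev's inequality, it is at least $(1+\gamma)t$ with probability $1-o(1)$.

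The winner is trainable with probability $\alpha$. There are at most $n$ distinct winners, so the size cap is exceeded with probability $o(1)$. A member is therefore accepted with probability at least $\alpha-o(1)$.

**Non-members.** By Hoeffding's inequality, a fresh target is accepted with probability at most $n\cdot n^{-(1+\gamma)^2}=o(1)$.

**Size.** Let $n'=\lfloor(1+\gamma)\alpha n\rfloor$. The logarithm of the number of possible updates is at most
$$n'\log\frac{eN}{n'}=n'\Big(\frac{(1+\gamma)^5}{\rho^2}-1\Big)\log n+O(n)=(1+O(\gamma)+o(1))\frac{\alpha n\log n}{\kappa(\rho)}.$$
We used $\rho^{-2}-1=1/\kappa(\rho)$ and the fact that $\rho$ is bounded away from $1$. Now let $\gamma\to0$ slowly. ∎

### B.2. Proof of Theorem 3

Put $g=\lfloor d/j\rfloor$. For large $n$ we have $j\le\log n$ and $\rho^2g\ge d^{2/3}$. Hence $g^j\ge n^{4/3}\rho^{-2j}\ge m$, so the $m$ sets can be chosen.

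For a non-member, the score $\sum_SU_S\chi_S(T)$ has mean $0$ and variance $m$, by orthogonality.

For a member, the score is $\sum_S\chi_S(\xi)\,U_S\chi_S(Y_J)$. The average of $\chi_S(\xi)$ over all $g^j$ eligible sets is a product of $j$ independent group means. Its mean is $\rho^j$ and its relative variance is at most $(1+1/(\rho^2g))^j-1=o(1)$. Sampling $m$ of the sets adds variance at most $1/m=o(\rho^{2j})$. Thus $\sum_S\chi_S(\xi)\ge m\rho^j/\sqrt2$ with probability $1-o(1)$.

Condition on $J$ and on sets and noise satisfying this inequality. The variables $U_S\chi_S(Y_J)$ are pairwise independent, because two distinct parities of a uniform point are independent. By Khintchine's inequality, each has mean
$$\frac1n\,\mathbb E\Big|\sum_i\chi_S(Y_i)\Big|\ge\frac1{\sqrt{2n}}.$$
So the score has mean at least $m\rho^j/(2\sqrt n)$ and variance at most $m$.

By Chebyshev's inequality, each error probability is at most $16n/(m\rho^{2j})+o(1)\le0.04+o(1)$. The size estimates follow by substituting $j$. ∎

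## C. Proof of Theorem 4

Fix $\delta\in(0,1/10)$. It suffices to obtain $\log|\mathcal P|\le e^{(1+O(\delta))F}$ with error $o(1)$, and then let $\delta\to0$ slowly. Put
$$F'=(1+4\delta)F,\qquad u=\delta^2sF,\qquad\eta=F^{-3}.$$
The hypotheses give $u/\log d\to\infty$. Let $\psi\in\Psi(a,F)$, $H=P_{1-s}\psi$ and $\pi\propto e^H$. The notation $\pi(\cdot\mid\cdot)$ refers to conditional probabilities. Constants $C$ depend only on $a$.

We build a description of $\pi$ by unfreezing its coordinates one at a time. Lemma 1 bounds how much the unfrozen coordinates remember about their old values. Lemma 2 shows that the next conditional law lies near a small space, which is determined by the description so far.

### C.1. Information retained by a Gibbs sweep

**Lemma 1.** *Let $Y\sim\pi$, and order the coordinates uniformly at random, independently of $Y$. Split the order into consecutive parts $A,S,R$ of fixed sizes, with $|S|=N\le\delta d$. Obtain $Y'$ by resampling the coordinates of $S$ in order, each from its conditional law under $\pi$ given all the others. There is $\lambda=\lambda(a,\delta)\in(0,1]$ such that each of*
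$$\text{(a)}\ \ \log\big(2^N\pi(Y_S\mid Y_{A\cup R})\big),\qquad\text{(b)}\ \ \log\frac{\Pr(Y'_{A\cup S}\mid Y_{S\cup R})}{\pi(Y'_{A\cup S}\mid Y_R)}$$
*exceeds $F'N/d+4u$ with probability at most $3e^{-\lambda u}$. The conditional probabilities are taken with the order fixed.*

*Proof.* **A two-point inequality.** Put $e_l=P_{1-s}[\phi(\partial_l\psi)]$. Then $0\le e_l\le C$ and $\sum_le_l\le F$ everywhere. For $\theta=\partial_lH(y)$, we claim
$$\frac{e_l(y)+e^\theta e_l(y^l)}{1+e^\theta}\ \ge\ \frac\theta4\tanh\frac\theta2\ \ge\ \frac\theta2\tanh\frac\theta2-\log\cosh\frac\theta2.\tag{2}$$
Under $\pi$, given the other coordinates $y_{-l}$, the left side is the mean of $e_l$. The right side is the mean of $\log(2\pi(y_l\mid y_{-l}))$.

By exchanging $y$ and $y^l$, we may assume $\theta\ge0$. Let $r=\partial_l\psi(y\xi)$, where $\xi$ is the sign noise defining $P_{1-s}$. Then $\mathbb Er=\theta$, $e_l(y)=\mathbb E\phi(r)$ and $e_l(y^l)=\mathbb E\phi(-r)$.

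The function $G(r)=\phi(r)+e^\theta\phi(-r)$ has derivative $r(e^r+e^{\theta-r})/4$. This is at most $G'(\theta)$ for $r\le\theta$ and at least $G'(\theta)$ for $r\ge\theta$. So $G$ lies above its tangent at $\theta$, and
$$\mathbb EG(r)\ge G(\theta)=\theta(e^\theta-1)/4.$$
This is the first inequality in (2). The second says $\log\cosh v\ge(v/2)\tanh v$, which follows from concavity of $\tanh$ on $[0,\infty)$.

**Two supermartingales.** Let $l_1,\dots,l_N$ list $S$, and let $Y=Y^0,\dots,Y^N=Y'$ be the successive states. Define
$$a_j=e_{l_j}(Y^{j-1}),\qquad b_j=\log\big(2\pi(Y^{j-1}_{l_j}\mid Y^{j-1}_{-l_j})\big),\qquad\Lambda=\sum_jb_j.$$

First reveal the coordinates and states in forward order. The coordinate $l_j$ is uniform among those not yet updated, so $a_j$ has conditional mean at most $F/(d-N)$. For small $\lambda$, the conditional mean of $e^{\lambda a_j}$ is therefore at most $\exp(\lambda(1+\delta)F/(d-N))$. Hence, except with probability $e^{-\lambda u}$,
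$$\sum_ja_j\le(1+\delta)\frac{FN}{d-N}+u.$$

Next fix the order and reveal the states backwards. By stationarity and reversibility, $Y^{j-1}$ arises from $Y^j$ by resampling coordinate $l_j$. In this filtration, (2) gives $\mathbb Eb_j\le\mathbb Ea_j$ for the conditional means. It also gives $\mathbb E(a_j^2+b_j^2)\le C\,\mathbb Ea_j$, since $|b_j|\le|\theta|\le a$. For small $\lambda$, then,
$$\mathbb E\,e^{\lambda(b_j-(1+\delta)a_j)}\le1-\lambda\delta\,\mathbb Ea_j+C\lambda^2\,\mathbb Ea_j\le1.$$
So $\Lambda\le(1+\delta)\sum_ja_j+u$ except with probability $e^{-\lambda u}$. Since $(1+\delta)^2/(1-\delta)\le1+4\delta$,
$$\Pr[\Lambda>F'N/d+3u]\le2e^{-\lambda u}.\tag{3}$$

**The two bounds.** The endpoints determine the path, so $\Pr(Y_S\mid Y')=2^{-N}e^\Lambda$.

The ratio $\pi(Y_S\mid Y_{A\cup R})/\Pr(Y_S\mid Y')$ has mean one. By Markov's inequality, (a) is at most $\Lambda+u$ except with probability $e^{-u}$.

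By Bayes' rule, (b) equals $\Lambda-\log(2^N\pi(Y_S\mid Y_R))$. The last logarithm is below $-u$ with probability at most $e^{-u}$. Both claims now follow from (3). ∎

### C.2. A small space of smooth functions

Let $i\le d$. Given $x\in\{\pm1\}^i$, erase each coordinate independently with probability $s$. Write $S$ for the erased set and $z=(S,x_{S^c})$ for the observation. For a density $\nu$, let $\nu(z)$ be its average over the erased coordinates. This is the density of the observation, relative to its law under uniform $x$.

We need hypercontractivity of this channel, a question studied by Nair and Wang (2016). If $m\ge0$, $1<p'\le2$ and $p-1=(1-s)(p'-1)$, then
$$\|m(z)\|_{p'}\le\|m(x)\|_p.\tag{4}$$
Here is a proof. In one dimension, normalize $m(x)=1+vx$ and put
$$M(p)=\mu(m^p)-1=\sum_{k\ge1}\binom p{2k}v^{2k}.$$
Each $\binom p{2k}/(p(p-1))$ is nonnegative and nonincreasing on $(1,2]$. Therefore
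$$1+(1-s)M(p')\le1+\frac{p'}pM(p)\le(1+M(p))^{p'/p}.$$
This is (4) for one coordinate. It tensorizes by Minkowski's inequality, since $p\le p'$.

**Lemma 2.** *Let $\nu$ be a positive probability density on $\{\pm1\}^i$ and let $\Delta\ge0$. Define*
$$\Gamma=\{(x,z):e^{-u}\le\nu(x)\le e^\Delta\nu(z)\},\qquad(\mathsf Ah)(x)=\mathbb E_S\big[h(z)\mathbf 1_\Gamma(x,z)\big].$$
*There is a subspace $V\subseteq L^2(\nu)$ of dimension at most $\exp\big((1+\delta)\Delta/s+u+o(F)\big)$ such that, for every $h$,*
$$\operatorname{dist}_{L^2(\nu)}(\mathsf Ah,V)^2\le\eta\,\mathbb E_{x\sim\nu,\,S}\,h(z)^2.$$
*The $o(F)$ term does not depend on $i$, $\nu$ or $\Delta$.*

*Proof.* Equip observations with their law under $\nu$, and let $\mathsf Q=\mathsf A\mathsf A^*$. Let $V$ be spanned by the eigenvectors of $\mathsf Q$ with eigenvalue at least $\eta$. The distance bound follows. We count these eigenvalues through a power of $\mathsf Q$, in the spirit of Arora et al. (2010).

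The operator $\mathsf Q$ is a $\nu$-reversible sub-Markov kernel. It erases $x$ to $z$, draws $x'$ from $\nu$ given $z$, and dies unless both $(x,z)$ and $(x',z)$ lie in $\Gamma$.

On densities relative to the uniform law, the second half of this step is the map
$$g\mapsto\mathbb E_S\big[g(z)\mathbf 1_\Gamma(x',z)\,\nu(x')/\nu(z)\big].$$
Its $L^1$ norm is at most $1$ and its $L^\infty$ norm is at most $e^\Delta$. By interpolation, its $L^p$ norm is at most $e^{\Delta(p-1)}$.

Put $q=\lceil(\log d)/s\rceil$ and $p_j=1+\delta(1-s)^{q-j}$. Let $m_j$ be the density of $\mathsf Q^j(x,\cdot)$. Since $p_0-1\le1/d$, we have $\|m_0\|_{p_0}\le2$. By (4) and the previous paragraph,
$$\|m_j\|_{p_j}\le e^{\Delta(p_j-1)}\|m_{j-1}\|_{p_{j-1}},\qquad\text{so}\qquad\|m_q\|_{1+\delta}\le2e^{\delta\Delta/s}.$$
Set $M=e^{(1+\delta)\Delta/s}(16\eta^{-2q})^{1/\delta}$. Then
$$\mu(m_q\mathbf 1_{m_q>M})\le M^{-\delta}\|m_q\|_{1+\delta}^{1+\delta}\le\eta^{2q}/4.$$

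Split $\mathsf Q^q=\mathsf K_1+\mathsf K_2$, where $\mathsf K_2$ holds the entries larger than $M2^{-i}$. The row sums of $\mathsf K_2$ are at most $\eta^{2q}/4$, and it is a contraction on $L^1(\nu)$. So its norm on $L^2(\nu)$ is at most $\eta^q/2$. Hence $\|\mathsf K_1v\|\ge\eta^q/2$ for every unit vector $v\in V$.

A non-zero entry $\mathsf K_1(x,x')$ requires $\nu(x')\ge e^{-u}$. The Hilbert–Schmidt norm on $L^2(\nu)$ therefore satisfies
$$\|\mathsf K_1\|_{\mathrm{HS}}^2=\sum_{x,x'}\frac{\nu(x)}{\nu(x')}\mathsf K_1(x,x')^2\le Me^u.$$
Thus $\dim V\le4\eta^{-2q}Me^u$. Finally, $q\log(1/\eta)=O(s^{-1}\log d\log F)=o(F)$. ∎

### C.3. The family and its size

Put $L=\lceil1/(\delta s)\rceil$ and $d_k=\lfloor kd/L\rfloor$. Block $k$ consists of positions $d_{k-1}+1,\dots,d_k$. Its size $N_k$ is at most $2\delta sd$. Define
$$\Delta_k=sF'(d_k/d+3\delta)+10u,\qquad m_k=\big\lceil e^{F'N_k/d+6u}\big\rceil.$$

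We construct families $\mathcal P_k$ of laws on $\{\pm1\}^{d_k}$, without reference to $\psi$. The family $\mathcal P_0$ contains only the law on the empty string. There are two operations.

- **Extension.** Let $\tilde\nu$ be a law on $\{\pm1\}^i$, with $d_{k-1}\le i<d_k$. Take the space $V$ of Lemma 2 for $\tilde\nu$ and $\Delta_k$, and fix a $1/d$-net of its ball of radius $a$. Choose $\tilde\theta$ in the net, and append a bit with log-odds $\tilde\theta(x)$.
- **Mixing.** $\mathcal P_k$ consists of the uniform mixtures of $m_k$ laws, each obtained from a member of $\mathcal P_{k-1}$ by $N_k$ extensions.

The spaces used in block $k$ have dimension at most $D_k=\exp(Fd_k/d+O(\delta F))$. Hence
$$\log|\mathcal P_k|\le m_k\big(\log|\mathcal P_{k-1}|+dD_k\log(1+2ad)\big).$$
Since $Lu\le2\delta F$, we have $\prod_{j\ge k}m_j\le\exp(F(1-d_{k-1}/d)+O(\delta F))$. Unrolling the recursion gives
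$$\log|\mathcal P_L|\le d\log(1+2ad)\sum_{k=1}^LD_k\prod_{j\ge k}m_j\le e^{(1+O(\delta))F}.$$
Let $\mathcal P$ be the closure of $\mathcal P_L$ under permutations of the coordinates. This adds at most $d\log d$ to the logarithm of the size.

### C.4. The approximation error

Order the coordinates uniformly at random and index them by position. Draw $Y\sim\pi$ independently, and define
$$E_k=\mathbb E\min_{\tilde\nu\in\mathcal P_k}\mathrm{JS}\big(\pi(\cdot\mid Y_{>d_k}),\tilde\nu\big).$$
Then $E_0=0$, and it suffices to show that $E_L=o(1)$.

Fix $k$ and put $W=Y_{>d_{k-1}}$. Resample block $k$ in order, as in Lemma 1. For $d_{k-1}\le i\le d_k$, let $\nu_i$ be the law of the first $i$ coordinates once the positions up to $i$ have been processed, given $W$ and the order.

The law $\nu_{i+1}$ arises from $\nu_i$ by appending a bit with log-odds
$$\theta(x)=-W_{i+1}\,P_{1-s}(\partial_{i+1}\psi)(x,W_{>i})=\mathbb E_S\,h(z),$$
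where
$$h(z)=-W_{i+1}\,\mathbb E\,\partial_{i+1}\psi(\tilde Y).$$
Here $\tilde Y$ is formed from $(z,W_{>i})$ by filling the erasures uniformly and resampling each coordinate of $W_{>i}$ with probability $s$.

We define approximations $\tilde\nu_i$ inductively. Start with the member of $\mathcal P_{k-1}$ closest to $\nu_{d_{k-1}}$. At each step, form $\Gamma$ and $\mathsf A$ from $\tilde\nu_i$ and $\Delta_k$, and extend using the net point $\tilde\theta$ closest to $\mathsf Ah$. Ties are broken by a fixed rule.

**One step.** Let $\omega=\min(\nu_i,\tilde\nu_i)$. Then
$$\mathrm{JS}(\nu_{i+1},\tilde\nu_{i+1})\le\mathrm{JS}(\nu_i,\tilde\nu_i)+\tfrac1{16}\,\mu\big(\omega(\theta-\tilde\theta)^2\big).\tag{5}$$
Indeed, the increment is the information between the label and the new bit, given $x$. This is at most the average KL divergence to any reference law for the bit. At each $x$, take as reference the conditional law of the more likely label. The KL divergence between bits with log-odds $\theta$ and $\tilde\theta$ is at most $(\theta-\tilde\theta)^2/8$ in either direction, which gives (5).

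Since $|h|\le a$, the projection of $\mathsf Ah$ onto $V$ lies in the ball covered by the net. Lemma 2 and $\omega\le\tilde\nu_i$ give
$$\mu\big(\omega(\theta-\tilde\theta)^2\big)\le3\Big(\eta\,\mathbb E_{\tilde\nu_i,S}h^2+d^{-2}+a^2\omega(\Gamma^c)\Big).\tag{6}$$
Here $\omega(\Gamma^c)$ is the mass of pairs outside $\Gamma$ under $\omega$ and independent erasures. We average the first and last terms over the order and $W$.

**The first term.** The law $\tilde\nu_i$ depends only on the first $i$ elements of the order and on $W$, viewed as an assignment to the original coordinates. Given these, the next coordinate is uniform among the remaining $d-i$. The law of $\tilde Y$ does not depend on that choice. Also $\sum_l(\partial_l\psi)^2\le8e^aF$ everywhere. By Jensen's inequality, the average of $\mathbb E_{\tilde\nu_i,S}h^2$ is at most $CF/(d-i)$.

**The last term.** Let $p$ be the density of $\pi(\cdot\mid W_{>i})$. Since $\omega$ is dominated by both $\nu_i$ and $\tilde\nu_i$, each exceptional event below may be bounded under either law.

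| Inequality | Law used | Failure probability | Reason |
|---|---|---|---|
| $\tilde\nu_i(x)\ge e^{-u}$ | $\tilde\nu_i$ | $e^{-u}$ | Markov |
| $\tilde\nu_i(x)\le e^u\nu_i(x)$ | $\nu_i$ | $e^{-u}$ | Markov |
| $\nu_i(x)\le e^{2\delta sF'+4u}p(x)$ | $\nu_i$ | $3e^{-\lambda u}$ | Lemma 1(b) |
| $\lvert S\rvert\le si+\delta sd$ | $\nu_i$ | $e^{-\delta^2sd/3}\le e^{-u}$ | Bernstein |
| $p(x)\le e^{F'\lvert S\rvert/d+4u}p(z)$, if $\lvert S\rvert\le\delta d$ | $\nu_i$ | $3e^{-\lambda u}$ | Lemma 1(a) |
| $p(z)\le e^u\tilde\nu_i(z)$ | $\tilde\nu_i$ | $e^{-u}$ | Markov |

Lemma 1(a) applies because, for $x\sim\nu_i$, the full state $(x,W_{>i})$ has law $\pi$ for every order. Given its size, $S$ is then a uniform set of original coordinates, independent of that state.

The fourth inequality implies $|S|\le\delta d$ for large $F$. Chaining all six gives $(x,z)\in\Gamma$, by the choice of $\Delta_k$. So the average of $\omega(\Gamma^c)$ is at most $10e^{-\lambda u}$.

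**Mixing.** Fix the order and $Y_{>d_k}$, and draw $m_k$ conditionally independent copies of $W$. By stationarity, the mean of $\nu_{d_k}$ over $W$ is $\pi(\cdot\mid Y_{>d_k})$. By Lemma 1(b) and soft covering, the mixture of the $m_k$ resulting laws is within expected total variation $4e^{-\lambda u}$ of this mean.

The mixture of their approximations belongs to $\mathcal P_k$. Convexity of JS, together with (1), (5) and (6), now yields
$$E_k\le E_{k-1}+6e^{-\lambda u/2}+C\sum_{i=d_{k-1}}^{d_k-1}\Big(\frac{\eta F}{d-i}+d^{-2}+e^{-\lambda u}\Big).$$
Summing over $k$,
$$E_L\le6Le^{-\lambda u/2}+C\big(F^{-2}(1+\log d)+d^{-1}+de^{-\lambda u}\big)=o(1),$$
because $L\le d$, $\log d=o(u)$ and $\log d=o(F)$. Some order achieves this bound, so $\pi$ is within total variation $o(1)$ of a member of $\mathcal P$. ∎

## D. Proof of Theorem 2

### D.1. Noise bounds the gradient energy

The following lemma is a hypercube form of the reverse logarithmic Sobolev inequality; compare Bakry and Ledoux (2006). It is the source of the constant $\sinh^2(\varepsilon/2)$.

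**Lemma 3.** *Let $1\le f\le M$, $0<\tau<1$ and $\psi=\log P_\tau f$. Then $\psi\in\Psi\big(\log\frac{1+\tau}{1-\tau},\ \kappa(\tau)\log M\big)$.*

*Proof.* Fix $y$, and tilt the law of a $\tau$-noisy copy of $y$ by $f$. The tilted law has KL divergence at most $\log M$ from the original product law. Let $p_l$ be the tilted probability that coordinate $l$ differs from $y_l$, and let $p_0=(1-\tau)/2$. Superadditivity of KL divergence from a product law gives
$$\sum_l\mathrm{kl}(p_l\|p_0)\le\log M.$$

Put $c=(1+\tau)/(1-\tau)$. Then
$$w_l:=e^{\partial_l\psi(y)}=cp_l+(1-p_l)/c\in[1/c,c].$$
As a function of $w$, the divergence $\mathrm{kl}(p\|p_0)$ and its derivative vanish at $w=1$. Its second derivative is
$$\frac1{(w-1/c)(c-w)}\ge\frac1{(c+1/c-2)w}=\frac1{4\kappa(\tau)w}.$$
The function $\phi(\log w)$ and its derivative also vanish at $1$, and its second derivative is $1/(4w)$. Hence $\phi(\log w_l)\le\kappa(\tau)\,\mathrm{kl}(p_l\|p_0)$. Sum over $l$. ∎

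### D.2. Parameters and tests

We may assume $d\ge(\log n)^2$, by appending coordinates that the adversary ignores. Fix $\gamma\in(0,1/10)$ and put
$$K=\frac{(1-\gamma)\log n}{\kappa(\rho)}.$$

Choose positive constants $\zeta,a,\delta$, depending only on $\gamma$ and $\varepsilon_0$, as follows.

- Take $\zeta$ so small that $\rho e^{2\zeta}$ is bounded away from $1$ and $\kappa(\rho e^{2\zeta})\le(1+\gamma/2)\kappa(\rho)$.
- Take $a\ge\log\frac{1+\rho e^{2\zeta}}{1-\rho e^{2\zeta}}$.
- Take $\delta\le\gamma/100$ so that $\beta=1+\delta$ satisfies $\beta^2e^{\delta a}(1-\gamma/2)\le1-\gamma/4$.

Define a grid of noise levels by
$$R=\left\lceil\frac{\log(3\log n)}{\log(1+\delta/2)}\right\rceil,\qquad1-s=e^{-\zeta/R},\qquad\tau_j=\rho e^\zeta(1-s)^{-j}\quad(-1\le j\le R).$$
Then $s\asymp1/\log\log n$. Theorem 4 therefore applies to $\Psi(2a,F)$ with $F=(1-\gamma/4)\log n$. Let $\mathcal P$ be the resulting family, viewed as densities.

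Let $r=\lfloor\log\log n\rfloor$. The test family $\mathcal Q$ consists of the following functions into $[0,1]$:

- the members of an $e^{-\zeta r}$-net of the $L^2$ unit ball of polynomials of degree at most $r$, clipped to $[0,1]$;
- the indicators of the sets $\{2^t\le\tilde\pi<2^{t+1}\}$, for $\tilde\pi\in\mathcal P$ and integers $|t|\le d$.

The polynomial space has dimension at most $(d+1)^r=n^{o(1)}$. So $\log|\mathcal Q|\le n^{1-\gamma/5}$ for large $n$.

Put $\xi=n^{-\gamma/6}$. Call $f$ *admissible* if $0\le f\le e^K$, $\mu(f)\le1$, and
$$\mu(q\,P_{\tau_j}f)\le\mu(q)+\sqrt{2\xi\mu(q)}+\xi\qquad\text{for all }q\in\mathcal Q\text{ and all }j.\tag{7}$$

### D.3. Admissible densities give little advantage

**Lemma 4.** *For all sufficiently large $n$, every admissible $f$ satisfies $\mu[(P_\rho f-1)_+]\le\gamma$.*

*Proof.* Suppose not. Then $m=\mu(f)>\gamma$. Put $g_j=P_{\tau_j}f$, and let $k_j$ be the KL divergence of the density $g_j/m$ from uniform. By data processing, $k_j$ is nondecreasing in $j$. Hypercontractivity gives
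$$\|g_j\|_2\le\|f\|_{1+\tau_j^2}\le e^{K\kappa(\tau_j)}\le n.\tag{8}$$
Hence $k_j\le\log(n^2/m^2)\le3\log n$.

**Step 1: $k_0\to\infty$.** Let $v=P_{e^{-\zeta}}\mathbf 1_{\{P_\rho f>1\}}$. By assumption, $\mu(vg_0)-\mu(v)>\gamma$. The part of $v$ of degree above $r$ has norm at most $e^{-\zeta r}$. So some $q\in\mathcal Q$ satisfies $\|v-q\|_2\le2e^{-\zeta r}$. By (7),
$$\gamma-o(1)\le\mu(g_0|v-q|)\le2e^{-\zeta r/2}+\mu\big(g_0\mathbf 1_{g_0>e^{\zeta r/2}}\big).$$
Therefore $k_0\ge\gamma\zeta r/4-1\to\infty$.

**Step 2: a smooth Gibbs distribution.** By the choice of $R$, some $0\le j<R$ has $k_{j+1}\le(1+\delta/2)k_j$.

Apply Lemma 3 to $1+f$. For large $n$, it gives $\log(1+g_j)\in\Psi(a,(1-\gamma/2)\log n)$. The integral formula for $\phi$ shows that $\phi(\beta x)\le\beta^2e^{\delta a}\phi(x)$ for $|x|\le a$. Thus
$$\psi=\beta\log(1+g_j)\in\Psi(2a,F).$$

Put $H=P_{1-s}\psi$, $Z=\mu(e^H)$ and $\pi=e^H/Z$. Apply the Gibbs variational principle with the density $g_{j+1}/m$. Since $P_{1-s}g_{j+1}=g_j$,
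$$\log Z\ge\beta\,\mu\Big(\frac{g_j}m\log(1+g_j)\Big)-k_{j+1}\ge\beta(k_j+\log m)-k_{j+1}\ge\frac\delta2k_j-2\log\frac1\gamma.$$
So $Z\to\infty$. With $G=1+g_{j-1}$, Jensen's inequality also gives
$$Z\pi=e^H\le G^\beta.\tag{9}$$

**Step 3: choosing a test set.** Take $\tilde\pi\in\mathcal P$ within total variation $o(1)$ of $\pi$. Let
$$E=\{\pi\ge Z^{-1/2}\}\cap\{\pi\ge\tilde\pi/2\}.$$
The first set has $\pi$-mass at least $1-Z^{-1/2}$. The second has $\tilde\pi$-mass at least $1-2\,\mathrm{TV}(\pi,\tilde\pi)$. Hence $\tilde\pi(E)=1-o(1)$.

Consider the $2d+1$ level sets of $\tilde\pi$ that appear in $\mathcal Q$. They carry all but $2^{-d}$ of its mass. Those with mass below $1/(10d)$ carry at most $0.3$ in total. Those with more than half of their mass outside $E$ carry $o(1)$. So some level set $Q$ satisfies
$$\tilde\pi(Q)\ge\frac1{10d},\qquad\tilde\pi(Q\cap E)\ge\frac{\tilde\pi(Q)}2.$$
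The density $\tilde\pi$ varies by at most a factor $2$ on $Q$, and $\pi\ge\tilde\pi/2$ on $E$. It follows that
$$\mu(Q\cap E)\ge\frac{\mu(Q)}4,\qquad\pi(Q)\ge\frac1{40d}.$$

**Step 4: the contradiction.** By (9), $G\ge Z^{1/4}$ on $E$. Combining this with (7),
$$\tfrac14Z^{1/4}\mu(Q)\le\mu(G\mathbf 1_Q)\le3\mu(Q)+2\xi.$$
Since $Z\to\infty$, this forces $\mu(G\mathbf 1_Q)\le4\xi$. Now (9), Hölder's inequality and (8) give
$$\frac1{40d}\le\mu(G^{1+\delta}\mathbf 1_Q)\le\mu(G\mathbf 1_Q)^{1-\delta}\mu(G^2)^\delta\le4\,\xi^{1-\delta}n^{2\delta}\le4n^{-\gamma/10}.$$
This contradicts $d=n^{o(1)}$. ∎

### D.4. Bounding the advantage

Condition on the server's coins. The bound below is uniform and affine in the mutual information, so we can average over the coins at the end.

Let $\mathcal E$ be the event that, for all $q\in\mathcal Q$ and all $j$,
$$\frac1n\sum_iP_{\tau_j}q(Y_i)\le\mu(q)+\sqrt{2\xi\mu(q)}+\xi.$$
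By Bernstein's inequality, $\Pr[\mathcal E^c]\le(R+2)|\mathcal Q|e^{-n\xi}=o(1)$.

Let $f_v$ be the density of $Y_J$ given $U=v$. Given $U=v$, a member has density $P_\rho f_v$ and a non-member is uniform. Thus
$$\mathbf{Adv}\le\mathbb E\,\mu[(P_\rho f_U-1)_+].$$

Define
$$\hat f_v(y)=2^d\Pr[Y_J=y,\ \mathcal E\mid U=v]\;\mathbf 1_{\{f_v(y)\le e^K\}}.$$
Then $\hat f_v\le f_v$. Since $J$ is independent of $(D',U)$, the definition of $\mathcal E$ shows that every $\hat f_v$ is admissible. By Lemma 4,
$$\mathbf{Adv}\le\gamma+\mathbb E\,\mu(f_U-\hat f_U)\le\gamma+\Pr[\log f_U(Y_J)>K]+o(1).$$

The records are independent and identically distributed, so
$$\mathbb E\log f_U(Y_J)=I(U;Y_J)\le\frac1n\sum_iI(U;Y_i)\le\frac{I(U;D')}n.$$
The negative part of $\log f_U(Y_J)$ has mean at most $1$, because $-x\log x\le1$. Markov's inequality now gives
$$\mathbf{Adv}\le\gamma+\frac{I(U;D')/n+1}K+o(1)=\gamma+\frac{\kappa(\rho)\,I(U;D')}{(1-\gamma)\,n\log n}+o(1).$$

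Write $x=\kappa(\rho)I(U;D')/(n\log n)$. If $x\ge1$, the theorem is trivial. Otherwise the last bound is at most $x+3\gamma+o(1)$. Since $\gamma$ was arbitrary, Theorem 2 follows. ∎
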